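# Rigidity of Nearly Monotone Games and the Exploration Required by Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Q-Learning is known to reach a unique equilibrium once exploration has made the game strictly monotone. Zero sum polymatrix games need arbitrarily little exploration for this. We ask the converse question: what must a finite game look like if a small exploration rate makes it monotone?

Suppose that rate $T$ suffices in a game with $N$ agents and $n$ actions each. We show that a single zero sum polymatrix game reproduces the incentives at every action profile, with an average error of $O(TN\ln\min\{n,N\})$ per agent. This order is optimal in all three parameters. In particular the logarithm, which disappears for bounded action sets, cannot be removed in general.

We also find the optimal error at a typical profile, $\Theta(T\sqrt N)$, and for the worst affected agent, $\Theta(TN^2)$. Finally, we describe all games which every positive exploration rate makes weighted monotone.

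## 1 Introduction

Agents who learn simultaneously need not settle down, and exploration is one of the few general remedies. Hussain, Belardinelli and Piliouras [1] proved two results of this kind for smooth Q-Learning. In an arbitrary game with influence bound $\delta$, the dynamics converge to a unique equilibrium if the exploration rate exceeds $\delta(N-1)$. In a weighted monotone game, such as a weighted zero sum polymatrix game, any positive rate will do.

Both results have the same proof. Exploration adds an entropy term to the payoffs, and one checks that the perturbed game is monotone. The least rate at which this happens is a natural parameter of the game. It is unchanged when a zero sum polymatrix game is added, so it is small for weak perturbations of such games.

It is less clear whether these are the only examples. A general game has exponentially many payoffs, whereas a polymatrix game has polynomially many. This leads to our question:

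*If a little exploration makes a game monotone, must the game be close to a zero sum polymatrix game?*

**Main Contribution.** We answer this question with matching upper and lower bounds. If rate $T$ makes the game monotone, its distance from the zero sum polymatrix games is $O(TN\ln\min\{n,N\})$, and some games attain this order.

The logarithm is the delicate part in both directions. A comparison across scales gives a factor $\ln N$. We show that all but $O(\ln n)$ scales contribute a bounded total error, by hiding each test among independent copies of itself. We then build a game in which logarithmically many scales do contribute.

We also show that monotonicity is necessary if uniqueness of the equilibrium is to survive the addition of an arbitrary zero sum polymatrix game. Our theorem therefore gives a sharp lower bound on the exploration needed for such robust convergence.

**Related Work.** Sufficient conditions for uniqueness and convergence appear in [1–5]. Approximate convergence in games assumed to be near a zero sum polymatrix game is studied in [6]. These works deduce stability from the structure of the game, whereas we deduce the structure from stability.

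The exact case $T=0$ is essentially known. Hofbauer and Sandholm [7] observed that a monotone population game without own-population interactions has a skew-symmetric Jacobian, and such a vector field is affine by a classical argument. We know of no quantitative version for games.

Our problem is analogous to the rigidity of nearly isometric maps, studied by John [8], from whom we borrow the logarithmic spiral. On a Euclidean ball, the loss in that problem is logarithmic in the dimension [9, 10]. Here there is no such loss as agents with bounded action sets are added. Our averaging step uses Maurey's empirical method [11], and our lower bound uses Reed–Solomon codewords. Proposition 1 is a game-theoretic counterpart of converse passivity theorems [12].

Section 2 sets up the model. Section 3 states the results, and Section 4 presents the extremal games. Proofs not given there are in the Appendix.

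## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. The notation $O(\cdot)$ hides only absolute constants, and $|\cdot|$ is the Euclidean norm.

### 2.1 Game Model

A finite game $\Gamma$ has agents $k=1,\dots,N$, action sets $S_k$ of size at most $n$, and payoffs $u_k$, extended multilinearly. Joint strategies form the product of simplices $\Delta$, whose vertices are the pure profiles $s$. The reward of action $i$ is $r_{ki}(x)=u_k(i,x_{-k})$. A vector $z=(z_k)_k$ is *tangent* if the entries of each block $z_k$ sum to zero.

**Definition 1 (Zero Sum Polymatrix Games).** The class $\mathcal Z$ consists of the games with rewards
$$r(x)=v+Ax,$$
where $A$ is skew-symmetric with zero diagonal blocks. We also allow each $r_k(x)$ to be shifted by a multiple of the all-ones vector, which may depend on $x_{-k}$.

These are the games strategically equivalent to a zero sum polymatrix game (see [13]). The term $v_k$ can be realised as a payment to $k$ from another agent.

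**Definition 2 (Distance).** For $Z\in\mathcal Z$ with rewards $r^Z$, the error in the incentives of agent $k$ at $s$ is
$$e_k(s)=\max_{i,j\in S_k}\big|(r_{ki}-r_{kj})(s)-(r^Z_{ki}-r^Z_{kj})(s)\big|.$$
The distance of $\Gamma$ from $\mathcal Z$ is
$$d(\Gamma)=\inf_{Z\in\mathcal Z}\ \max_s\ \frac1N\sum_k e_k(s).$$

### 2.2 Learning Model

For an exploration rate $T>0$, put $r^H(x)=r(x)-T\ln x$. The Q-Learning dynamics on the interior of $\Delta$ are
$$\frac{\dot x_{ki}}{x_{ki}}=r^H_{ki}(x)-\langle x_k,r^H_k(x)\rangle .$$
Their fixed points are the *Quantal Response Equilibria* (QRE), namely the points at which every $r_k^H$ is a constant vector. At least one QRE always exists.

### 2.3 Monotonicity

**Definition 3 ($T$-Monotone Game).** The game $\Gamma$ is *$T$-monotone* if, for all interior $x,y$,
$$\sum_k\langle r_k^H(x)-r_k^H(y),\,x_k-y_k\rangle\le0 .$$
It is *weighted $T$-monotone* if this holds after multiplying the $k$th term by some weight $w_k>0$. We write $T^*(\Gamma)$ for the least $T\ge0$ at which $\Gamma$ is $T$-monotone.

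For tangent $z$, define
$$B^{kl}_x(z_k,z_l)=(u_k+u_l)(z_k,z_l,x_{-kl}),\qquad Q_x(z)=\langle z,Dr(x)z\rangle=\sum_{k<l}B^{kl}_x(z_k,z_l).$$
Differentiating and integrating along segments shows that $T$-monotonicity is equivalent to
$$Q_x(z)\le T\sum_{k,i}\frac{z_{ki}^2}{x_{ki}}\qquad\text{for all interior }x\text{ and tangent }z.\tag{1}$$
By Cauchy–Schwarz, a sufficient condition is
$$Q_x(z)\le T\sum_k\|z_k\|_1^2.\tag{2}$$

In this notation, [1, 2] show that $T^*(\Gamma)\le\delta(N-1)$. Here $\delta$ is the largest change in a reward which one opponent can cause. The parameter $T^*$ has the following exact meaning for learning.

**Proposition 1.** If $T>T^*(\Gamma)$, then Q-Learning converges to a unique QRE in $\Gamma+Z$ for every $Z\in\mathcal Z$. If $0<T<T^*(\Gamma)$, then $\Gamma+Z$ has at least two QRE for some $Z\in\mathcal Z$.

## 3 Rigidity of Nearly Monotone Games

We first bound $d(\Gamma)$ in terms of the exploration rate. We then consider two other measures of distance, and finally allow the weights to vary.

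### 3.1 Rigidity under Limited Exploration

**Theorem 1.** Let $N\ge3$, $n\ge2$ and $T>0$.

1. Every $T$-monotone game with $N$ agents and at most $n$ actions each satisfies
$$d(\Gamma)\le C\,TN\ln\min\{n,N\}.$$
2. Some such game satisfies $d(\Gamma)\ge c\,TN\ln\min\{n,N\}$. This remains true if $Z$ may be any polymatrix game, zero sum or not.

Proposition 1 turns this into a statement about learning.

**Corollary 1.** If Q-Learning with rate $T>0$ converges to a unique QRE in $\Gamma+Z$ for every $Z\in\mathcal Z$, then
$$T\ge \frac{c\,d(\Gamma)}{N\ln\min\{n,N\}}.$$
Only the constant in this bound can be improved.

*Proof Sketch of Theorem 1.* The upper bound uses monotonicity only through the following local estimate.

**Lemma 1.** In a $T$-monotone game, for distinct agents $k,l,m$, all $x\in\Delta$ and all tangent $z$,
$$|B^{kl}_x(z_k,z_l)|\le2T\|z_k\|_1\|z_l\|_1,$$
$$|u_k(z_k,z_l,z_m,x_{-klm})|\le3T\|z_k\|_1\|z_l\|_1\|z_m\|_1 .$$

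**Step 1: Duality.** If $\Gamma$ is far from $\mathcal Z$, there is a random deviation whose expected total gain is large in $\Gamma$ and zero in every game of $\mathcal Z$. Shrunk by a factor $N$, this deviation sees only the linearisation of $\Gamma$. By Lemma 1, that linearisation is nearly zero sum.

**Step 2: Halving.** We shrink the deviation by a factor of two at a time. An exact identity expresses each change in the rescaled gain as the forms $B^{kl}$, evaluated at a random point and tested against a random matrix of mean zero. This already gives the bound with $\ln N$.

**Step 3: Hiding.** The change can be large only if the point of evaluation is correlated with the matrix. We centre the deviation at a random strategy which contains many independent copies of it at each small scale. The copies are exchangeable, so the matrix may be replaced by their average. This average is small once the copies outnumber the $n^2$ entries of a block.

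The lower bound comes from the games of Section 4. ∎

*Remark.* Weights and unequal rates $T_k$ are covered as well. If the perturbed game is monotone with weights $w_k$, then the game with payoffs $w_ku_k$ is $T$-monotone for $T=\max_kw_kT_k$.

### 3.2 Typical Profiles and Individual Agents

The distance $d$ takes the worst profile and the average agent. Two natural alternatives are
$$d_2(\Gamma)=\sup_{x\in\Delta}\inf_{Z\in\mathcal Z}\Big(\frac1N\sum_k\mathbb E_{s\sim x}\big(u_k(s)-u_k^Z(s)\big)^2\Big)^{1/2},$$
$$d_\infty(\Gamma)=\inf_{Z\in\mathcal Z}\max_{s,k}e_k(s).$$
The second is the maximum pairwise difference of [14], which is the distance used in [6].

**Theorem 2.** For $T\ge0$, every $T$-monotone game satisfies
$$d_2(\Gamma)\le6T\sqrt N,\qquad d_\infty(\Gamma)\le12\,TN^2.$$
For $N\ge3$, both orders are attained with two actions per agent.

### 3.3 Rigidity under Arbitrary Exploration

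At $T=0$, Theorem 2 recovers the fact that a finite weighted monotone game is strategically a weighted zero sum polymatrix game. A larger class appears if the weights may depend on $T$.

Call $\Gamma$ *layered* if there are positive weights $w_k$ and a partition of the agents into ordered layers such that:

- the reward differences of an agent do not depend on later layers;
- for every profile of the earlier layers, the game within a layer, with payoffs $w_ku_k$, belongs to $\mathcal Z$.

**Theorem 3.** A finite game is weighted $T$-monotone for every $T>0$ if and only if it is layered.

Layered games are therefore exactly the games in which weighted monotonicity certifies convergence at every positive rate. They need not be polymatrix games, since one layer may determine which zero sum game the next one plays.

### 3.4 Discussion of Results

These results concern monotonicity, or equivalently the robust convergence of Proposition 1. They do not say that every convergent game is nearly zero sum.

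Potential games illustrate the difference. Q-Learning converges in them at every positive rate [15], but usually not through monotonicity. If a finite weighted potential game has a concave potential, the weighted form of Lemma 1 at $T=0$ makes all its mixed derivatives vanish in tangent directions. No agent's incentives then depend on any other agent.

We have not optimised the constants. Also, the game $Z$ in Theorem 1 solves a linear program with exponentially many constraints, and we do not give an efficient way to find it.

## 4 Examples

**The Controlled Congestion Game.** Let all actions be $\pm1$. Agents $2,\dots,N$ choose between two roads, and agent 1 switches congestion on or off:
$$u_1=\frac T2\,s_1\sum_{2\le k<l}s_ks_l,\qquad u_k=-\frac T2(1+s_1)\,s_k\sum_{l\ne1,k}s_l\quad(k\ge2).$$
Write $z_k=(\zeta_k/2,-\zeta_k/2)$, and let $\bar s_1$ be the mean action of agent 1. The forms $B^{1k}$ vanish, so
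$$Q_x(z)=\frac T2(1+\bar s_1)\Big(\sum_{k\ge2}\zeta_k^2-\Big(\sum_{k\ge2}\zeta_k\Big)^2\Big)\le T\sum_k\|z_k\|_1^2 .$$
The game is $T$-monotone by (2).

In any polymatrix game, reward differences are affine in $s$. This gives three lower bounds.

- Consider the four profiles with $s_2=\dots=s_N=\tau$. The reward difference of each agent $k\ge2$ contains the term $-T(N-2)s_1\tau$, which is orthogonal to affine functions. Hence $d\ge T(N-1)(N-2)/N$.
- Under uniform play, the cubic terms of $u_k$ are orthogonal to every $u_k^Z$. Hence $d_2\ge\frac T2\sqrt{N-2}$.
- The reward difference of agent 1 averages $T\binom{N-1}2$ over the two unanimous profiles, and zero over all profiles. These averages agree for an affine function. Hence $d_\infty\ge\frac T2\binom{N-1}2$.

This proves the lower bounds in Theorem 2. It also proves Theorem 1(2) when $\min\{n,N\}$ is bounded.

**The Spiral Game.** Let $q$ be a large prime, $m=\lfloor q^{1/9}\rfloor$ and $\theta=q/m$. There are $q$ populations $i\in\mathbb F_q$, each with $M$ agents. An agent of population $i$ either stays out or chooses a point $p=(i,j)\in\mathbb F_q^2$. The fractions of agents at the points form a state in
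$$\Omega=\Big\{X\in\mathbb R_{\ge0}^{q\times q}:\ \sum_jX_{ij}\le1\text{ for all }i\Big\}.$$

A *curve* is the graph of a polynomial $g(i)=\varepsilon_gi^2+g_1i+g_0$ with $\varepsilon_g=\pm1$. Distinct curves share at most two points. Split the populations into sets $I_1,I_2$ of sizes $(q+1)/2$ and $(q-1)/2$, and define linear maps
$$\phi_gX=\Big(\sum_{i\in I_1}X_{i,g(i)},\ \sum_{i\in I_2}X_{i,g(i)}\Big)\in\mathbb R^2 .$$

Fix a smooth nondecreasing function $\chi$ which equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $y\in\mathbb R^2$, write $y^\perp=(-y_2,y_1)$ and set
$$\ell(\rho)=\int_0^\rho\chi\Big(\frac t{4\theta}\Big)\frac{dt}t,$$
$$G_{\pm1}(y)=\pm\ell(|y|)\,y^\perp-\chi\Big(\frac{|y|}{4\theta}\Big)y,\qquad G_0(y)=\chi\Big(\frac{|y|}\theta\Big)y .$$
The field $G_{\pm1}$ rotates with a strength that grows logarithmically, while the symmetric part of its Jacobian stays bounded. We place one such spiral on every curve.

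A correction is needed at points where several spirals act at once. Let $-P_g(X)$ be the symmetric part of $DG_{\varepsilon_g}(\phi_gX)$, and put $P=\sum_g\phi_g^\top P_g\phi_g$. Let $E(X)$ be the diagonal matrix with entries
$$\eta_p(X)=\chi\Big(\sum_{g\ni p}\chi\Big(\frac{|\phi_gX|}{2\theta}\Big)\Big).$$
Now define
$$F(X)=\sum_g\phi_g^\top G_{\varepsilon_g}(\phi_gX)+(2I-E)PE\,X-\frac1m\sum_g\phi_g^\top G_0(\phi_gX)-X.\tag{3}$$

Identify an action $s_l$ with the unit vector of the chosen point, or with $0$ if the agent stays out. Staying out pays zero, and choosing $p$ pays agent $k$ the amount $F_p\big(\frac1M\sum_{l\ne k}s_l\big)$.

**Proposition 2.** If $q$ is sufficiently large and $M\ge q^C$, the Spiral Game is $(C/M)$-monotone. Its distance from every polymatrix game is at least $c\,q\ln q$.

The game has $qM$ agents, so this distance has order $TN\ln q$.

## 5 Conclusion

We have determined how far a finite game can be from the zero sum polymatrix games when exploration at rate $T$ makes it monotone. The answer is of order $T\sqrt N$ at a typical profile, $TN\ln\min\{n,N\}$ at the worst profile, and $TN^2$ for the worst affected agent. These bounds delimit the games in which monotonicity can guarantee convergence with little exploration. It remains open whether the approximation in Theorem 1 can be found from polynomially many payoff queries.

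## Appendix

### Results on Monotone Games

**Proof of Proposition 1.** Adding $Z\in\mathcal Z$ does not change $Q_x$, so it does not change $T^*$. Suppose that $T>T^*$, and let $\bar x$ be a QRE of $\Gamma+Z$. Along Q-Learning in that game,
$$\frac d{dt}D_{KL}(\bar x\|x)=\langle r^H(x)-r^H(\bar x),x-\bar x\rangle\le-(T-T^*)\langle\ln x-\ln\bar x,x-\bar x\rangle .$$
The right side is at most $-(T-T^*)D_{KL}(\bar x\|x)$, which gives convergence and uniqueness. This is the argument of [1].

Now suppose that $0<T<T^*$. There are interior $x,y$ with $\langle r^H(y)-r^H(x),y-x\rangle>0$. As $y$ moves away from $x$ along their ray to the boundary, this quantity tends to $-\infty$. We may therefore choose an interior $y\ne x$ at which it is zero. The vector $z=y-x$ has at least two nonzero blocks, since otherwise the quantity would be negative.

Let $z'$ be a tangent vector orthogonal to $Az$ for every matrix $A$ in Definition 1. Then $z'_kz_l^\top=z_kz_l'^\top$ for all $k\ne l$, which forces $z'$ to be a multiple of $z$. So the tangent projections of the vectors $Az$ fill the orthogonal complement of $z$ in the tangent space.

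Choose $A$ such that $Az$ and $r^H(x)-r^H(y)$ have the same tangent projection. With $r^Z(x')=-r^H(x)+A(x'-x)$, both $x$ and $y$ are QRE of $\Gamma+Z$. ∎

**Proof of Lemma 1.** Apply (1) to a vector supported on the blocks $k,l$. The left side does not depend on $x_k,x_l$, and $\inf_{x_k}\sum_iz_{ki}^2/x_{ki}=\|z_k\|_1^2$. Thus
$$B^{kl}_x(z_k,z_l)\le T(\|z_k\|_1^2+\|z_l\|_1^2).$$
Replace $(z_k,z_l)$ by $(\lambda z_k,\pm z_l/\lambda)$ and optimise over $\lambda$. This gives the first bound, which extends to the boundary by continuity.

By linearity in $x_m$, the function $u_k+u_l$ evaluated at $(z_k,z_l,z_m,x_{-klm})$ has absolute value at most $2T\|z_k\|_1\|z_l\|_1\|z_m\|_1$. The same holds for the other two pairs. The second bound follows from
$$2u_k=(u_k+u_l)+(u_k+u_m)-(u_l+u_m).\qquad∎$$

**Proof of Theorem 2.** Fix $x$, and let $u_k=\sum_Ru_{k,R}$ be the orthogonal Efron–Stein decomposition [16] under $x$, indexed by sets $R$ of agents. The payoffs
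$$u_k^Z=\sum_{R\not\ni k}u_{k,R}+u_{k,\{k\}}+\frac12\sum_{l\ne k}\big(u_{k,\{k,l\}}-u_{l,\{k,l\}}\big)$$
define a game in $\mathcal Z$. With norms in $L^2(x)$,
$$\sum_{\{k,l\}\subseteq R}\|u_{k,R}+u_{l,R}\|^2=(|R|-2)\sum_{k\in R}\|u_{k,R}\|^2+\Big\|\sum_{k\in R}u_{k,R}\Big\|^2 .$$
For $|R|\ge2$, this is at least the contribution of $R$ to $\sum_k\|u_k-u_k^Z\|^2$. Smaller sets contribute nothing. Hence
$$\sum_k\|u_k-u_k^Z\|^2\le\sum_{k<l}\mathbb E_{s\sim x}\,B_s^{kl}(s_k-x_k,s_l-x_l)^2\le64T^2\binom N2,$$
which bounds $d_2$.

For $d_\infty$, fix $o\in\Delta$ and take $r^Z(x)=r(o)+A(x-o)$, where $A$ is the skew part of $Dr(o)$. Taylor's theorem and Lemma 1 give
$$e_k(s)\le4T(N-1)+12T(N-1)(N-2)\le12TN^2 .$$
The lower bounds were proved in Section 4. ∎

**Proof of Theorem 3.** With weights, the proof of Lemma 1 gives
$$\Big|\Big(u_k+\frac{w_l}{w_k}u_l\Big)(z_k,z_l,x_{-kl})\Big|\le2T\sqrt{\frac{w_l}{w_k}}\,\|z_k\|_1\|z_l\|_1 .$$
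Let $T\to0$ along a sequence on which all ratios of weights converge in $[0,\infty]$. Put two agents in the same layer if their limiting ratio is finite and positive, and order the layers by decreasing weight.

If $l$ is later than $k$, the limit gives $u_k(z_k,z_l,x_{-kl})=0$, which is the first condition. Within a layer, the limiting ratios define weights for which the game is $0$-monotone. The construction for $d_\infty$ above then has zero error, so that game lies in $\mathcal Z$.

Conversely, let $\Gamma$ be layered. Give an agent $k$ of layer $j$ the weight $w'_k=\lambda^jw_k$, where $0<\lambda<1$. Pairs within a layer contribute nothing to the weighted form. If $l$ is later than $k$, the pair contributes
$$w_l'\,u_l(z_k,z_l,x_{-kl})\le C_\Gamma\sqrt{\lambda\, w'_kw'_l}\,\|z_k\|_1\|z_l\|_1,$$
where $C_\Gamma$ does not depend on $\lambda$. For small $\lambda$, the total is at most $T\sum_kw'_k\|z_k\|_1^2$. This is the weighted version of (2). ∎

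### The Upper Bound

**Proof of Theorem 1(1).** Put $\beta=TN^2$, and define
$$\Psi(x,y)=\langle r(x),y-x\rangle,$$
$$L(x,y)=\langle r(x)-r(y),x-y\rangle=\int_0^1Q_{y+t(x-y)}(x-y)\,dt .$$
Lemma 1 gives $|Q_x(z)|\le\beta\max_k\|z_k\|_1^2$. Therefore
$$|\Psi(x,y)+\Psi(y,x)|=|L(x,y)|\le4\beta.\tag{4}$$

**Step 1: Duality.** For $Z\in\mathcal Z$, the corresponding function $\Psi_Z$ is antisymmetric. The sum $\sum_ke_k(s)$ is the difference between the maximum and the minimum of $(\Psi-\Psi_Z)(s,\cdot)$. By (4),
$$\max_s\sum_ke_k(s)\le2\max_{s,s'}(\Psi-\Psi_Z)(s,s')+4\beta .$$

Call a law on pairs of pure profiles $(s,s')$ *balanced* if $\mathbb E\Psi_Z(s,s')=0$ for all $Z\in\mathcal Z$. By linear programming duality,
$$\min_{Z\in\mathcal Z}\max_{s,s'}(\Psi-\Psi_Z)(s,s')=\max_{\text{balanced laws}}\mathbb E\Psi(s,s').$$
It thus suffices to fix a balanced law and show that $\mathbb E\Psi(s,s')=O(\beta\ln\min\{n,N\})$.

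Testing the law on games with $A=0$ gives $\mathbb Es=\mathbb Es'=:o$. Put $a=s-o$ and $b=s'-o$. Testing it on $r^Z(x)=A(x-o)$ gives
$$\mathbb E\langle b,Aa\rangle=0\quad\text{for every skew }A\text{ with zero diagonal blocks}.\tag{5}$$

Whenever $x$ and $x+ha$ lie in $\Delta$, define
$$\omega_h(x)=\frac1h\langle r(x+ha)-r(x),\,b\rangle .$$
We estimate this quantity at a coarse and at a fine scale.

For the coarse scale, let $f(x)=\langle r(x),b\rangle=\Psi(x,s')-\Psi(x,o)$. By (4), $f$ is within $8\beta$ of the affine function $\Psi(o,x)-\Psi(s',x)$. Hence $\omega_{2^{-7}}(x)=f(s)-f(o)+O(\beta)$. Since
$$\Psi(s,s')=f(s)-f(o)+\langle r(o),b-a\rangle-L(s,o),$$
we obtain
$$\Psi(s,s')=\omega_{2^{-7}}(x)+\langle r(o),b-a\rangle+O(\beta).\tag{6}$$

For the fine scale, the second bound of Lemma 1 gives
$$|\omega_h(x)-\langle b,Dr(x)a\rangle|\le12hN\beta.$$
The symmetric part of $Dr(x)$ contributes $O(\beta)$ to $\langle b,Dr(x)a\rangle$. By (5), the skew part contributes zero on average. So, if $\tilde x$ is any random point independent of $(s,s')$ at which $\omega_h$ is defined,
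$$\mathbb E\,\omega_h(\tilde x)=O(\beta)\qquad\text{for }h\le1/N.\tag{7}$$

**Step 2: Halving.** Put $x^i=x+iha$ for $i=0,1,2$, and $y=x+hb$. Expanding the definition of $L$ gives
$$2h^2\big(\omega_{2h}(x)-\omega_h(x)\big)=2L(x^2,x^1)-L(x^0,y)+2L(x^1,y)-L(x^2,y).$$
After subtracting $x$ and dividing by $h$, the four segments in this identity are
$$[a,2a],\quad[0,b],\quad[a,b],\quad[2a,b].$$
Their directions $\nu_e$ are $a,\ b,\ a-b,\ 2a-b$, and their coefficients $\kappa_e$ are $2,-1,2,-1$. A direct expansion shows that $\sum_e\kappa_e\nu_e\nu_e^\top=0$.

Choose one of the four segments $e$ uniformly, choose a uniform point $\xi$ on it, and put $\sigma=2\kappa_e\nu_e\nu_e^\top$. Then $\mathbb E\sigma=0$, and each block $\sigma^{kl}$ has entrywise $\ell_1$ norm at most $144$.

Identify $B_x^{kl}$ with the matrix whose entries are $B^{kl}_x(\mathbf e_i-\mathbf e_1,\mathbf e_j-\mathbf e_1)$. It represents the form on tangent vectors, and its entries are at most $8T$ in absolute value. The identity becomes
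$$\omega_{2h}(x)-\omega_h(x)=\sum_{k<l}\mathbb E_{e,\xi}\big\langle B^{kl}_{x+h\xi},\sigma^{kl}\big\rangle.\tag{8}$$

**Step 3: Hiding.** Let $J=\max\{7,\lceil\log_2N\rceil\}$ and $M_j=\lceil2^{j/2}\rceil$. For $8\le j\le J$ and $1\le i\le M_j$, take fresh independent copies $(\xi_{ji},\sigma_{ji})$ of $(\xi,\sigma)$, each with its own draw from the balanced law. Set
$$\tilde x=o+\sum_{j=8}^J2^{-j}\sum_{i=1}^{M_j}\xi_{ji}.$$
Every $\xi$ in the triangle with vertices $0,2a,b$ satisfies $o+\xi/2\in\Delta$. Moreover, $2^{-8}+\sum_{j\ge8}2^{-j}M_j<1/2$. By convexity, $\tilde x+h\xi\in\Delta$ for all such $\xi$ and all $0\le h\le2^{-8}$. So every point used below lies in $\Delta$.

Write $\gamma_j=\mathbb E\,\omega_{2^{-j}}(\tilde x)$. By (8), for $8\le j\le J$,
$$\gamma_{j-1}-\gamma_j=\sum_{k<l}\mathbb E\big\langle B^{kl}_{\tilde x+2^{-j}\xi},\sigma^{kl}\big\rangle .$$
The point $\tilde x+2^{-j}\xi$ is a symmetric function of the $M_j+1$ independent, identically distributed pairs
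$$(\xi,\sigma),\ (\xi_{j1},\sigma_{j1}),\ \dots,\ (\xi_{jM_j},\sigma_{jM_j}).$$
We may therefore replace $\sigma$ by the average $\bar\sigma$ of these $M_j+1$ matrices.

The matrices are independent with mean zero, and each block has at most $n^2$ entries. Cauchy–Schwarz gives
$$\mathbb E\|\bar\sigma^{kl}\|_1\le144\min\{1,\,n/\sqrt{M_j}\}.$$
Consequently,
$$|\gamma_7-\gamma_J|\le C\beta\sum_{j=8}^J\min\{1,n2^{-j/4}\}\le C\beta\ln\min\{n,N\}.$$
Finally, (6) gives $\mathbb E\Psi(s,s')=\gamma_7+O(\beta)$, and (7) gives $\gamma_J=O(\beta)$. ∎

### The Spiral Game

We first show that the field (3) is monotone with a bounded diagonal. We then pass from populations to individual agents.

**Lemma 2.** For large $q$, all $X\in\Omega$ and all $Y\in\mathbb R^{q\times q}$,
$$\tfrac12|Y|^2\le-\langle Y,DF(X)Y\rangle\le C\|Y\|_1^2 .$$

*Proof.* Write $y=\phi_gX$, $\hat y=y/|y|$ and $t=|y|/(4\theta)$. Differentiation gives
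$$P_g=\chi(t)\Big(I-\frac{\varepsilon_g}2\big(\hat y^\perp\hat y^\top+\hat y(\hat y^\perp)^\top\big)\Big)+t\chi'(t)\,\hat y\hat y^\top .$$
Thus $0\preceq P_g\preceq CI$. As a function of $y$, this matrix vanishes for $|y|\le4\theta$ and is $(C/\theta)$-Lipschitz. Similarly, $DG_0$ is symmetric with $0\preceq DG_0\preceq CI$. It vanishes for $|y|\le\theta$ and equals $I$ for $|y|\ge2\theta$.

Call a curve *active* if $|\phi_gX|\ge\theta$, and *heavy* if $|\phi_gX|\ge2\theta$. There are fewer than $2m$ active curves. Otherwise $2m$ of them would cover mass at least $2m\theta-2\binom{2m}2>q$, which exceeds the total mass.

Hence at most $4m^2$ points lie on two heavy curves. At every other point, $\eta_p$ and its gradient vanish. Let $\mu$ be the largest value of $|\phi_gY|$ over heavy curves, or zero if there are none. The derivative of each $\eta_p$ in direction $Y$ has absolute value at most $Cm\mu/\theta$.

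We have
$$\langle Y,(2I-E)PEY\rangle=\langle Y,PY\rangle-\langle(I-E)Y,P(I-E)Y\rangle .$$
Differentiating (3) therefore gives
$$-\langle Y,DF\,Y\rangle=\langle(I-E)Y,P(I-E)Y\rangle+\frac1m\sum_g\langle\phi_gY,DG_0\,\phi_gY\rangle+|Y|^2-\mathcal R.\tag{9}$$
Here $\mathcal R$ is obtained by differentiating only $E$ and $P_g$, in direction $Y$, in the expression
$$\sum_g\big\langle\phi_g(2I-E)Y,\ P_g\,\phi_gEX\big\rangle .$$

Only heavy curves contribute to $\mathcal R$. For each of them, the three factors $\phi_g(2I-E)Y$, $P_g$ and $\phi_gEX$ are bounded by $Cm^2(\mu+|Y|)$, $C$ and $Cm^2$ respectively. Differentiating a factor multiplies its bound by at most $Cm\mu/\theta$. Since $\theta=q/m\ge m^8$, for large $q$ we have
$$|\mathcal R|\le\frac{Cm^6}\theta\,\mu(\mu+|Y|)\le\frac{\mu^2}m+\frac{|Y|^2}2 .$$
The first term of (9) is nonnegative, and the second is at least $\mu^2/m$. This proves the lower bound.

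The form (9) is thus positive definite, so for the upper bound it suffices to bound its diagonal. Take $Y=\mathbf e_p$. If two curves through $p$ have $P_g\ne0$, then $\eta_p=1$ and the first term vanishes. Otherwise that term is at most $C$. The second term is at most $C$ because fewer than $2m$ curves are active. The remaining terms are bounded because $\mu\le1$. ∎

**Proof of Proposition 2.** Formula (3) is built from polynomially many fixed smooth functions with polynomially bounded derivatives. So the norms of $D^2F$ and $D^3F$ on $\Omega$ are bounded by some $K$ with $1\le K\le q^C$.

*Monotonicity.* Fix $x$ and a tangent vector $z$. Delete the coordinate for staying out, and regard each $z_k$ as a vector in $\mathbb R^{q\times q}$. This does not increase its $\ell_1$ norm. Put
$$Y=\sum_kz_k,\qquad\Sigma=\sum_k\|z_k\|_1^2 .$$
Draw $s\sim x$, and let $X=\frac1M\sum_ls_l$ and $X^{kl}=X-(s_k+s_l)/M$. Then
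$$Q_x(z)=\mathbb E\sum_{k\ne l}\sum_pz_{lp}\big\langle z_k,\ F(X^{kl}+\mathbf e_p/M)-F(X^{kl})\big\rangle .$$
Taylor expansion about $X$ shows that $M$ times the difference inside the bracket equals
$$DF(X)\mathbf e_p+\frac1MD^2F(X)\big[\mathbf e_p,\ \tfrac12\mathbf e_p-s_k-s_l\big]+O(K/M^2).$$
We sum these three terms separately.

By Lemma 2, the first contributes
$$\langle Y,DF\,Y\rangle-\sum_k\langle z_k,DF\,z_k\rangle\le-\tfrac12|Y|^2+C\Sigma .$$

The second contributes $\frac1M\sum_{k\ne l}\big(\langle z_k,\alpha_l\rangle+\langle\alpha'_k,z_l\rangle\big)$. Here $\alpha_l$ collects the terms with $\frac12\mathbf e_p-s_l$ and does not depend on $k$, while $\alpha_k'$ collects those with $-s_k$ and does not depend on $l$. They satisfy $|\alpha_k|,|\alpha'_k|\le CK\|z_k\|_1$. Completing the sums over the free index, we bound this contribution by
$$\frac{CK}M\big(|Y|\sqrt{qM\Sigma}+\Sigma\big).$$

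The third contributes at most $CKq\Sigma/M$. Adding the three bounds and maximising over $|Y|$ gives
$$M\,Q_x(z)\le C(1+qK^2/M)\,\Sigma .$$
For $M\ge qK^2$, the game is $(C/M)$-monotone by (2).

*Distance.* For a curve $g$, let $s^g$ be the profile in which each population $i\in I_1$ plays $(i,g(i))$ and everyone else stays out. In this state $\phi_gX=(|I_1|,0)$, and every other curve carries mass at most $2<\theta$. In particular $E=0$.

Take an agent $k$ of a population $i\in I_2$. By (3), its gain from entering at $(i,g(i))$ is exactly
$$\varepsilon_g\,|I_1|\,\ell(|I_1|).$$
In a polymatrix game, the same gain is a sum of terms, each depending on $g$ only through one pair $(g(i),g(i'))$ with $i'\ne i$.

Now draw $g$ uniformly. Given either value of $\varepsilon_g$, each such pair is uniform on $\mathbb F_q^2$. So the polymatrix gain is uncorrelated with the symmetric sign $\varepsilon_g$. Multiplying the error by $\varepsilon_g$ and averaging gives
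$$\mathbb E_g\,e_k(s^g)\ge|I_1|\,\ell(|I_1|)\ge\frac q2\ln\frac m{16}.$$
At least a third of the agents belong to $I_2$. Some profile $s^g$ therefore has average error at least $c\,q\ln q$. ∎

**Proof of Theorem 1(2).** If $\min\{n,N\}$ is below a sufficiently large absolute constant, use the Controlled Congestion Game.

Otherwise, Bertrand's postulate gives a prime $q$, large enough for Proposition 2, such that
$$q+1\le n,\qquad M:=\lfloor N/q\rfloor\ge q^C,\qquad\ln q\ge c\ln\min\{n,N\}.$$
Take the Spiral Game, and add $N-qM\le N/2$ agents who have zero payoffs and no influence. The resulting game is $(C/M)$-monotone, and its distance from every polymatrix game is at least $c\,q\ln q$.

Multiplying all payoffs by $TM/C$ gives a $T$-monotone game whose distance is at least $c\,TMq\ln q\ge c\,TN\ln\min\{n,N\}$. ∎
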